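\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\allowdisplaybreaks

\title{\bf Sharp concentration of the regularized Laplacian around an ideal cone in the degree-corrected mixed membership model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized spectral clustering looks for communities in the leading eigenvectors of $L_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$. Under the degree-corrected mixed membership (DCMM) model with $n$ nodes and $K$ communities, we exhibit an explicit matrix of rank at most $K$ that has an exact ideal cone structure and lies within $(1+\varepsilon)/\sqrt{1+\tau}$ of $L_\tau$ in spectral norm, simultaneously for all $\tau>0$. The failure probability is at most $K\gamma\,(C\varepsilon^{-1}\log n)^{C}$. Here $C$ is an absolute constant, $\gamma\le\theta_{\max}/s+1/s^2$, and $s$ is the smallest total degree parameter of a community. No separate condition on sparsity or degree heterogeneity is imposed. Neither the constant $1$ nor the factor $K\gamma$ can be improved, and $\varepsilon$ may be polynomially small in $n$ when $K\gamma$ is. On the same event, the distance from the leading eigenvectors to an ideal cone is bounded by a number computed from the observed network alone. Minimizing this number gives a data-driven choice of $\tau$. The proof compares the random matrix with its compression to polynomials indexed by graphs that have at most one cycle among their low-degree nodes.
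\end{abstract}

\section{Introduction}

Nodes of a network often belong to several communities, and their degrees often differ by orders of magnitude. The mixed membership stochastic blockmodel \cite{MMSB} describes the first feature and the degree-corrected blockmodel \cite{DCSBM} the second. The degree-corrected mixed membership (DCMM) model \cite{JKL} describes both. This paper determines how much noise is left in the graph Laplacian of such a network after regularization.

Let $A$ be the adjacency matrix of an undirected network on $n\ge2$ nodes without self-loops. Node $i$ has a degree parameter $\theta(i)\in(0,1]$ and a membership vector $\pi_i$, which is a probability row vector of length $K$. Let $\Theta=\diag(\theta)$, let $\Pi$ have rows $\pi_i$, and let $P\in[0,1]^{K\times K}$ be symmetric. Under $DCMM(n,P,\Theta,\Pi)$, the entries $A_{ij}$, $i<j$, are independent Bernoulli$(\Omega_{ij})$ variables, where
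\[
\Omega=\Theta\Pi P\Pi'\Theta .
\]
The usual identifiability conditions are part of the model:
\begin{itemize}
\item[(I1)] $P$ is nonsingular and has unit diagonal;
\item[(I2)] for every $k$, some node $i$ is pure in community $k$, that is, $\pi_i(k)=1$.
\end{itemize}
Write $d_i=\sum_jA_{ij}$ and $\delta_i=\sum_j\Omega_{ij}$, and let $D$ and $\sD$ be the corresponding diagonal matrices. With $D_\tau=D+\tau I$ and $\sD_\tau=\sD+\tau I$, the regularized Laplacian and its population version are
\[
L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2},\qquad \sL_\tau=\sD_\tau^{-1/2}\Omega\sD_\tau^{-1/2}.
\]

We briefly review earlier work. Regularization was proposed in \cite{CCT,ACBL} and analyzed in \cite{QR,JY}. Le, Levina and Vershynin \cite{LLV} proved that it restores concentration at bounded degree, and Zhang and Rohe \cite{ZR} explained its effect through dangling trees. Under DCMM, Qing and Wang \cite{QW} showed that the eigenvectors of $\sL_\tau$ form an ideal cone in the sense of \cite{MSC}. They built the algorithm Mixed-RSC on this fact, bounded its error when $\theta_{\max}\|\theta\|_1\gg\log n$, and chose $\tau$ by minimizing their bound. Ke and Wang \cite{KW} took $\tau$ of the order of the average degree and obtained optimal rates up to logarithms under severe heterogeneity, again for average degree much larger than $\log n$. These bounds involve unknown model parameters, and they locate $\tau$ at best up to a constant factor.

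A second line of work concerns the Bethe Hessian $(t^2-1)I+D-tA$ of \cite{SKZ}. For $t>1$, its negative eigenvalues correspond to the eigenvalues of $L_{t^2-1}$ above $1/t$. Dall'Amico, Couillet and Tremblay \cite{DCT} argued heuristically that in sparse degree-corrected blockmodels the uninformative eigenvalues of $L_\tau$ stay below $1/\sqrt{1+\tau}$ over a whole range of $\tau$. For blockmodels with a common expected degree $d$, the negative outliers at $t=\pm\sqrt d$ were counted by Stephan and Zhu \cite{SZ} and by Dong and McKenzie \cite{DM}. The usual tool is the radius of the bulk of the non-backtracking spectrum \cite{BLM,SM}, which gives no information about $|t|<\sqrt d$. Coste and Zhu \cite{CZ} studied that inner range for $d\gg\log n$.

We make three contributions. First, we replace the center $\sL_\tau$ by
\begin{equation}\label{center}
L^*_\tau=\frac{\tau}{1+\tau}\,D_\tau^{-1/2}D\,\Gamma\,DD_\tau^{-1/2},\qquad \Gamma=\sD^{-1}\Omega\sD^{-1},
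\end{equation}
which still has an exact ideal cone. We prove that for $0<\varepsilon\le1$,
\begin{equation}\label{mainintro}
\PP\Big(\|L_\tau-L^*_\tau\|\le\frac{1+\varepsilon}{\sqrt{1+\tau}}\ \text{ for all }\tau>0\Big)\ge1-K\gamma\Big(\frac{C\log n}{\varepsilon}\Big)^{C},
\end{equation}
where $\gamma=\max_{i,j}(1+\delta_i)\Gamma_{ij}$ (Theorem \ref{Main}). This holds for every independent-edge graph whose matrix $\Omega$ has rank at most $K$ and no zero row. It is informative when $K\gamma$ is below a fixed negative power of $\log n$. This covers bounded degrees, dense graphs, hubs and polynomially growing $K$. The constant $1$ and the factor $K\gamma$ are both best possible (Proposition \ref{Sharp}).

Second, the norm bound in (\ref{mainintro}) contains no model parameter. It therefore gives an observable error bound for the leading eigenvectors (Corollary \ref{Cert}), which remains valid when $\tau$ is chosen from the data. We bound the error of the resulting choice by the best population signal-to-noise ratio on a grid, provided $K^2\gamma$ is small (Theorem \ref{Tune}).

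Third, we find how little regularization is enough. Let $K$ be fixed, let $\gamma$ be polynomially small, and let the smallest expected degree diverge, however slowly. If $|\lambda_K(\sL_0)|\to\lambda\in(0,1)$, then every constant $\tau>\lambda^{-2}-1$ gives consistent eigenvectors. Every smaller constant fails when the edge probabilities are comparable and the degrees are $o(\log n)$ (Theorem \ref{Threshold}). The value $\lambda^{-2}-1$ is the one proposed in \cite{DCT}.

All of these results concern the spectral step of Mixed-RSC. We do not analyze the corner hunting that follows it.

Notations: $X'$ is the transpose of $X$, $X(i,:)$ is its $i$-th row, and $\|X\|$ and $\|X\|_F$ are its spectral and Frobenius norms. For a vector, $|x|$ is the Euclidean norm. The eigenvalues $\lambda_k(X)$ are ordered by decreasing magnitude. For a square matrix, $\diag(X)$ is its diagonal part. We put $\theta_{\max}=\max_i\theta(i)$ and $\delta_{\min}=\min_i\delta_i$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\iota=\sqrt{-1}$.

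\section{Methodology}

\subsection{The Ideal Cone with observed degrees}

The ideal cone of \cite{QW} is a property of matrices $\tilde\Theta\Pi P\Pi'\tilde\Theta$ with $\tilde\Theta$ positive and diagonal. Its existence does not depend on which $\tilde\Theta$ is used. We are therefore free to let $\tilde\Theta$ depend on the network. Put
\[
b=P\Pi'\theta,\qquad \tilde\pi_i(k)=\frac{\pi_i(k)b_k}{\pi_ib},\qquad s=\min_{k}\sum_{i=1}^n\theta(i)\pi_i(k),
\]
and let $\tilde\Pi$ have rows $\tilde\pi_i$. It is a membership matrix with the same pure nodes as $\Pi$, and it equals $\Pi$ when the entries of $b$ are equal.

\begin{lem}\label{Cone}
Under $DCMM(n,P,\Theta,\Pi)$, we have $\Gamma=\tilde\Pi\,\diag(b)^{-1}P\,\diag(b)^{-1}\tilde\Pi'$ and
\[
L^*_\tau=\Theta^*\Pi P\Pi'\Theta^*,\qquad \Theta^*=\sqrt{\frac{\tau}{1+\tau}}\ \diag\Big(\frac{d_i}{\sqrt{d_i+\tau}\;\pi_ib}\Big).
\]
Moreover, $\gamma\le\theta_{\max}/s+1/s^2$.
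\end{lem}

Thus $L^*_\tau$ has the required form on the non-isolated nodes. The $n$ degree parameters enter it only through the $K$ numbers $b_k$. Substituting observed degrees for degree parameters is familiar from likelihood fitting \cite{DCSBM}. The shrinkage factor $\tau/(1+\tau)$ comes from completing a square, in (\ref{square}) below.

The number $s$ is typically large. With a fixed number of balanced communities and average expected degree $d$, it is of order $\sqrt{nd}$. Hence $\gamma=O(n^{-1/2})$ for every degree sequence with $d\ge1$, and $\gamma=O(1/n)$ if in addition the $\theta(i)$ are comparable.

\subsection{The algorithm}

Let $\hat\lambda_k(\tau)=\lambda_k(L_\tau)$, and let the columns of $\hat V_\tau\in\mathbb R^{n\times K}$ be orthonormal leading eigenvectors of $L_\tau$. Define
\[
\err(\tau)=\frac{1}{\sqrt{1+\tau}\,|\hat\lambda_K(\tau)|}.
\]
The following procedure can serve as the spectral step of Mixed-RSC.
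\begin{itemize}
\item Input: $A$, $K$ and the grid $\mathcal T=\{2^k:0\le k\le\lceil\log_2n\rceil\}$.
\item Compute $\err(\tau)$ for each $\tau\in\mathcal T$, and let $\hat\tau$ be a minimizer.
\item Output: $\hat V_{\hat\tau}$, its nonzero rows normalized to unit length, and $\err(\hat\tau)$.
\end{itemize}

\section{Theoretical analysis}

Up to and including Theorem \ref{Main}, $\Omega$ is any symmetric matrix in $[0,1]^{n\times n}$ with rank at most $K$ and positive row sums. The matrix $A$ has zero diagonal and independent Bernoulli$(\Omega_{ij})$ entries above it. For $r\in[-1,1]$, put $w_i=1+r^2\delta_i$, $W=\diag(w_i)$ and
\[
H=(1-r^2)I+r^2D-rA+r(1-r^2)D\Gamma D,\qquad M=W^{-1/2}HW^{-1/2}.
\]
The bound $\|L_\tau-L^*_\tau\|\le(1+\tau)^{-1/2}$ says exactly that $H$ is positive semidefinite for both values $r=\pm(1+\tau)^{-1/2}$. So our task is to bound $M$ from below.

The three lemmas of this section use an integer $m$, a sufficiently large absolute constant $C_0$, and the following working assumption. The theorem will not need it.
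\begin{itemize}
\item[(A1)] $m\ge(C_0\log n)^{12}$, $\gamma\le m^{-5}$, and all entries of $\Omega$ are less than $1$.
\end{itemize}
For a pair $e=\{i,j\}$ of distinct nodes with $\Omega_e>0$, let $\sigma_e=\sqrt{\Omega_e(1-\Omega_e)}$ and $\chi_e=(A_e-\Omega_e)/\sigma_e$. The products $\chi_S=\prod_{e\in S}\chi_e$ form an orthonormal basis of the functions of the network. For a scalar, vector or matrix valued function $Y$, write
\[
Y[S]=\E[Y\chi_S],\qquad \|Y\|_2^2=\E\|Y\|_F^2=\sum_S\|Y[S]\|_F^2 .
\]
We set $Y[S]=0$ if $S$ contains a pair with $\Omega_e=0$. The \emph{degree} of $Y$ is the largest $|S|$ with $Y[S]\ne0$.

Regard $S$ as a graph, and let $V(S)$ be the set of endpoints of its edges. Call node $i$ \emph{light} if $\delta_i\le m^6$, and \emph{heavy} otherwise. Let $\mathrm{cyc}(S)$ be the cyclomatic number (the number of independent cycles) of the graph formed by those edges of $S$ that have two light endpoints. Call $S$ \emph{admissible} if $|S|\le m$ and $\mathrm{cyc}(S)\le1$. Let $\cG$ be the orthogonal projection that keeps the coefficients of admissible sets.

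The first lemma says that $M$ is almost nonnegative on admissible polynomials.

\begin{lem}\label{Positive}
Under (A1), every $\mathbb R^n$-valued function $Y$ with $Y=\cG Y$ satisfies $\E[Y'MY]\ge-Cm^{-1}\|Y\|_2^2$.
\end{lem}

The second says that the unitary group of $M$ hardly leaves this space. Note that $\|e^{\iota tM}\|_2=\sqrt n$, while the bound has no such factor.

\begin{lem}\label{Leak}
Under (A1), $\|(1-\cG)e^{\iota tM}\|_2\le Cm^{10}\sqrt{K\gamma}$ for all $|t|\le m^{1/3}$.
\end{lem}

Together they control the bottom of the spectrum for one value of $r$.

\begin{lem}\label{Bottom}
Under (A1), the probability that $M$ has an eigenvalue at most $-3m^{-1/4}$ is at most $Cm^{26}K\gamma$.
\end{lem}

\begin{thm}\label{Main}
There is an absolute constant $C$ with the following property. Let $\Omega\in[0,1]^{n\times n}$ be symmetric, with rank at most $K$ and positive row sums, and let $0<\varepsilon\le1$. With probability at least $1-K\gamma(C\varepsilon^{-1}\log n)^C$,
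\[
\|L_\tau-L^*_\tau\|\le\frac{1+\varepsilon}{\sqrt{1+\tau}}\qquad\text{for all }\tau>0 .
\]
\end{thm}

If $K\gamma\le n^{-a}$ for a fixed $a>0$, we may take $\varepsilon=n^{-a/(4C)}$, and the failure probability is at most $n^{-a/2}$ for large $n$. The exponent $C$ given by our proof is large, and we have not tried to reduce it. The constant $1$ and the factor $K\gamma$, on the other hand, are optimal.

\begin{prop}\label{Sharp}
\begin{itemize}
\item[(1)] Fix $d,\tau,\varepsilon>0$ and an integer $k$. In the Erd\H os--R\'enyi graph $G(n,d/n)$, with probability tending to one, no matrix of rank at most $k$ lies within $(1-\varepsilon)/\sqrt{1+\tau}$ of $L_\tau$.
\item[(2)] Let the network consist of $K$ independent copies of $G(N,1/N)$, so that $\gamma=2/N$. If $N$ exceeds an absolute constant, then $\|L_\tau-L^*_\tau\|>1.01/\sqrt{1+\tau}$ at $\tau=1/2$ with probability at least $c\min(1,K\gamma)$.
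\end{itemize}
\end{prop}

We now return to DCMM. The next corollary shows that $\err(\tau)$ bounds the distance from the eigenvectors to an ideal cone.

\begin{cor}\label{Cert}
Under $DCMM(n,P,\Theta,\Pi)$, on the event of Theorem \ref{Main}, the following hold for every $\tau>0$.
\begin{itemize}
\item[(1)] Every eigenvalue of $L_\tau$ other than the leading $K$ has magnitude at most $(1+\varepsilon)/\sqrt{1+\tau}$.
\item[(2)] If $(1+\varepsilon)\err(\tau)<1$, there is a nonsingular $K\times K$ matrix $Q$ such that
\[
\|\hat V_\tau-D_\tau^{-1/2}D\tilde\Pi Q\|\le(1+\varepsilon)\,\err(\tau).
\]
\item[(3)] In that case the nonzero rows $\hat v_i$ of $\hat V_\tau$ satisfy
\[
\sum_i\frac{|\hat v_i|^2}{K}\,\bigg|\frac{\hat v_i}{|\hat v_i|}-\frac{\tilde\pi_iQ}{|\tilde\pi_iQ|}\bigg|^2\le4(1+\varepsilon)^2\err(\tau)^2 .
\]
\end{itemize}
\end{cor}

In (3) the weights sum to one. The points $\tilde\pi_iQ/|\tilde\pi_iQ|$ form an ideal cone whose corners correspond to the pure nodes. Since the event covers all $\tau$ at once, the corollary applies to $\hat\tau$. The next theorem bounds the number that the algorithm reports. Put
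\[
\mathrm{SNR}=\max_{\tau\in\mathcal T}\,(1+\tau)\lambda_K(\sL_\tau)^2 .
\]

\begin{thm}\label{Tune}
Under $DCMM(n,P,\Theta,\Pi)$, suppose $\mathrm{SNR}\ge1$ and $0<\varepsilon<1$. With probability at least $1-CK^2\gamma/\varepsilon^2$,
\[
\err(\hat\tau)\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac1{\sqrt{\mathrm{SNR}}}.
\]
Moreover, $\mathrm{SNR}\ge\delta_{\min}\lambda_K(\sL_0)^2/5$ in every DCMM model with $\delta_{\min}\ge1$.
\end{thm}

The exact constant in Theorem \ref{Main} also identifies the smallest regularizer that gives consistency. Let $\ell_\tau=\min_Q\|\hat V_\tau-D_\tau^{1/2}\tilde\Pi Q\|$. This is the sine of the largest principal angle between the column spaces of $\hat V_\tau$ and $D_\tau^{1/2}\tilde\Pi$. The row scaling differs from that in Corollary \ref{Cert}, which does not affect the cone.

\begin{thm}\label{Threshold}
Consider a sequence of DCMM models with $K$ and $\tau>0$ fixed. Suppose that $\gamma\le n^{-a}$ for a fixed $a>0$, that $\delta_{\min}\to\infty$, and that $|\lambda_K(\sL_0)|\to\lambda\in(0,1)$.
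\begin{itemize}
\item[(1)] If $\tau>\lambda^{-2}-1$, then $\ell_\tau\to0$ in probability.
\item[(2)] If $\tau<\lambda^{-2}-1$, and all entries of $\Omega$ are within constant factors of $d/n$ for some $d=o(\log n)$, then $\ell_\tau\to1$ in probability.
\end{itemize}
\end{thm}

\begin{rem}
(Comparison to Lemma 3.1 in \cite{QW} and Theorem 1.2 in \cite{LLV}) In its main range of $\tau$, the former bounds $\|L_\tau-\sL_\tau\|$ by a multiple of $\sqrt{\theta_{\max}\|\theta\|_1\log n}/(\tau+\delta_{\min})$, assuming $\theta_{\max}\|\theta\|_1\gg\log n$. The latter adds $\tau/n$ to every entry of $A$, and gives $O(d^{-1/2})$ for $\tau$ of the order of $d=n\max_{i,j}\Omega_{ij}$, with no condition on the rank. In both, the useful values of $\tau$ are tied to the largest degrees. Theorem \ref{Main} uses a different center, which serves equally well for the cone. Its norm bound does not involve the degrees, and it has the exact constant at every $\tau$.
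\end{rem}

\begin{rem}
(Comparison to results on the Bethe Hessian and on regular graphs) For $G(n,d/n)$, Fan and Montanari \cite{FM} bounded a centered Bethe Hessian from below by means of the Ihara--Bass formula. That route, like \cite{SZ}, works at or outside the edge of the non-backtracking bulk. Corollary \ref{Cert}(1) gives the bound predicted in \cite{DCT}, up to the factor $1+\varepsilon$, for all $\tau$. Also, if the largest observed degree $d_{\max}$ is at least $3$, the choice $\tau=d_{\max}-2$ in Theorem \ref{Main} gives $|\lambda_{K+1}(A)|\le2(1+\varepsilon)\sqrt{d_{\max}-1}$. So the theorem is an inhomogeneous counterpart of Friedman's theorem \cite{Fr}. For regular graphs, polynomially small errors were obtained in \cite{HY,CGTV} by other methods.
\end{rem}

\begin{rem}
(Sources of the proof) Expansions indexed by subgraphs, in which trees dominate, are used in \cite{HS,JP}. Bounding a quadratic form by orienting edges appears in \cite{Ha}. Identity (\ref{square}) uses the projection and swap operators of Szegedy's walk \cite{Sz}. The exponential weight in the proof of Lemma \ref{Leak} is the device of Combes and Thomas \cite{CT}, and Lemma \ref{Basic} uses the classical maximal volume argument behind Auerbach's lemma.
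\end{rem}

Finally, consider the standard network with $\Theta=\sqrt\rho\,I$ and $P=\omega I+(1-\omega)\mathbf 1\mathbf 1'$, where $0<\omega<1$, $K$ is fixed and $\lambda_K(\Pi'\Pi)$ is of order $n$. Every $\delta_i$ is then of order $\rho n$, and $|\lambda_K(\sL_0)|$ is at least of order $\omega$. If $\omega^2\rho n\to\infty$, then $\gamma=O(1/n)$, and Corollary \ref{Cert} and Theorem \ref{Tune} give an error $O(1/(\omega\sqrt{\rho n}))$ with probability tending to one. The separation condition of \cite{QW} is $\omega^2\rho n\gg\log n$. It concerns a stronger loss, the largest membership error over all nodes.

\section{Conclusion}

When $K\gamma$ is below a fixed negative power of $\log n$, the regularized Laplacian is, with high probability, an exact ideal cone matrix plus a remainder of norm at most $(1+o(1))/\sqrt{1+\tau}$. Because this level is known, the accuracy of the leading eigenvectors can be bounded from the $K$-th eigenvalue, and $\tau$ can be chosen to make that bound small. We do not claim that $\hat\tau$ minimizes the true error. The best power of $\varepsilon$ in Theorem \ref{Main}, and whether its factor $\log n$ can be removed, are not settled here.

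\section*{Supplementary material}
\appendix

\section{Ideal Cone}
\subsection{Proof of Lemma \ref{Cone}}
\begin{proof}
By (I2), $s>0$. Since $P$ is nonnegative with unit diagonal, $b_k\ge(\Pi'\theta)_k\ge s$ for every $k$. We have $\delta_i=\theta(i)\pi_ib$, so
\[
\Gamma_{ij}=\frac{\pi_iP\pi_j'}{(\pi_ib)(\pi_jb)} .
\]
Both factorizations follow. As $\pi_iP\pi_j'\le1$, we get $\Gamma_{ij}\le s^{-2}$ and $\delta_i\Gamma_{ij}\le\theta_{\max}/s$.
\end{proof}

\section{Theoretical properties of $\Gamma$ and $M$}

Put $g_i=\max_j\Gamma_{ij}$, so that $\gamma=\max_i(1+\delta_i)g_i$. The rank of $\Omega$ enters the proof of Theorem \ref{Main} only through the last claim of the next lemma.

\begin{lem}\label{Basic}
For all $i,j$ we have $\sum_k\Gamma_{ik}\delta_k=1$ and $\Omega_{ij}\le\gamma\delta_i$. Moreover, $\gamma\ge1/n$ and $\sum_i\delta_ig_i\le K$.
\end{lem}
\begin{proof}
The first identity is the definition of $\delta_i$. The next two claims follow from $\Gamma_{ij}\delta_j\le\gamma$. For the last, choose columns $j_1,j_2,\dots$ of $\Gamma$ that form a basis of its column space with the largest possible volume. There are at most $K$ of them. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence $g_i\le\sum_k\Gamma_{ij_k}$. Multiply by $\delta_i$ and sum over $i$.
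\end{proof}

In the rest of this section we assume (A1). Functions may be complex valued, and $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|_2$. Random matrices act on functions by left multiplication. For a vector or matrix valued $Y$, the symbol $Y_i$ denotes its $i$-th entry or row. We prove the estimates for vectors, and they extend to matrices by summing over columns. Put $\Var(F)=\|F-\E F\|_2^2$, $\xi_i=d_i-\delta_i$ and $\Xi=\diag(\xi_i)$.

Define $a_e\chi_S=\sigma_e\chi_{S\cup e}$ if $e\notin S$, and $a_e\chi_S=0$ otherwise. Let $p_e$ be the projection onto the sets that contain $e$. Since $(A_e-\Omega_e)\chi_e=\sigma_e+(1-2\Omega_e)\chi_e$, multiplication by $A_e-\Omega_e$ is the operator
\begin{equation}\label{three}
A_e-\Omega_e=a_e+a_e^*+(1-2\Omega_e)p_e .
\end{equation}
The three terms add $e$, delete $e$, and leave the set unchanged. If functions $F_j$ have degree at most $2m$, then each coefficient of $\sum_{j\ne i}a_{ij}F_j$ is a sum of at most $2m+1$ terms. The Cauchy--Schwarz inequality gives
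\begin{equation}\label{create}
\Big\|\sum_{j\ne i}a_{ij}F_j\Big\|_2^2\le(2m+1)\sum_{j\ne i}\Omega_{ij}\|F_j\|_2^2 .
\end{equation}

For $|S|\le2m+1$ we have $|V(S)|\le5m$. For such $S$, define
\[
\nu_i(S)=\begin{cases}\delta_i,&i\notin V(S),\\ (1+\delta_i)/(5m\gamma),&i\in V(S),\end{cases}
\qquad |x|_S^2=\sum_i\frac{|x_i|^2}{\nu_i(S)} .
\]
Then $\nu_i(S)\ge\delta_i$, and $\sum_j\Gamma_{ij}\nu_j(S)\le2$ by Lemma \ref{Basic} and the definition of $\gamma$. By Cauchy--Schwarz,
\begin{equation}\label{schur}
|x'\Gamma y|\le2|x|_S|y|_S,\qquad |(\Gamma x)_j|^2\le2\sum_i\frac{g_i|x_i|^2}{\nu_i(S)} .
\end{equation}

\begin{lem}\label{Deg}
Let $F$ be a scalar function of degree at most $2m$.
\begin{itemize}
\item[(1)] If $i\notin V(S)$, then $(\xi_iF)[S]=\sum_{j\ne i}\sigma_{ij}F[S\cup ij]-\Omega_{ii}F[S]$.
\item[(2)] $\|\xi_iF\|_2^2\le Cm^2(1+\delta_i)\|F\|_2^2$.
\item[(3)] If $X$ is one of $\xi_iF$, $r\delta_iw_i^{-1/2}F$ and $rd_iw_i^{-1/2}F$, then
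\[
\sum_S\frac{|X[S]|^2}{\nu_i(S)}\le C\big\{\min(\delta_i,1)\|F\|_2^2+\Var(F)\big\}\le2C\|F\|_2^2 .
\]
\end{itemize}
\end{lem}
\begin{proof}
We have $\xi_i=\sum_{j\ne i}(A_{ij}-\Omega_{ij})-\Omega_{ii}$, so (1) follows from (\ref{three}). On functions of degree at most $2m$, the operator $\sum_ja_{ij}$ and its adjoint have norm at most $\sqrt{(2m+1)\delta_i}$, by (\ref{create}). The operator $\sum_j(1-2\Omega_{ij})p_{ij}$ has norm at most $2m$ there. This proves (2).

For (3), first take $X=\xi_iF$. If $i\notin V(S)$, then (1) gives
\[
|X[S]|^2/\delta_i\le\sum_{j\ne i}|F[S\cup ij]|^2+\Omega_{ii}|F[S]|^2 .
\]
The sets $S\cup ij$ are nonempty and are distinct for distinct pairs $(S,j)$, because $ij$ is their only edge at $i$. So the sets with $i\notin V(S)$ contribute at most $\Var(F)+\min(\delta_i,1)\|F\|_2^2$. The other sets contribute at most $5m\gamma\|X\|_2^2/(1+\delta_i)$. By $\E\xi_i^2\le\delta_i$ and (2),
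\[
\|X\|_2^2\le2\delta_i|\E F|^2+Cm^2(1+\delta_i)\Var(F),
\]
which suffices since $m^3\gamma\le1$. For the second choice of $X$, use $\nu_i(S)\ge\delta_i$ and $r^2\delta_i/w_i\le\min(\delta_i,1)$. The third choice is the second plus $rw_i^{-1/2}$ times the first.
\end{proof}

\begin{lem}\label{Hop}
If $Y$ and $Z$ have degree at most $2m$, then $|\langle Z,MY\rangle|\le Cm\|Z\|_2\|Y\|_2$. If in addition they are homogeneous of different degrees, then $Cm$ may be replaced by $C\sqrt m$.
\end{lem}
\begin{proof}
Since $\E A=\Omega-\diag(\Omega)$ and $\sD\Gamma\sD=\Omega$, we have $H=H_0+H_1+H_2$, where
\begin{align*}
H_0&=(1-r^2)I+r^2\E D+r\,\diag(\Omega)-r^3\Omega,\\
H_1&=r^2(D-\E D)-r(A-\E A),\\
H_2&=(1-r^2)\{\Xi\Gamma(r\sD)+(r\sD)\Gamma\Xi+r\,\Xi\Gamma\Xi\}.
\end{align*}
Put $M_k=W^{-1/2}H_kW^{-1/2}$. The matrix $M_0$ is deterministic, so it preserves degrees. Its norm is at most $3$ because $|x'\Omega x|\le x'\sD x$. By (\ref{schur}) and Lemma \ref{Deg}(3), $|\langle Z,M_2Y\rangle|\le C\|Z\|_2\|Y\|_2$.

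Split $M_1$ by (\ref{three}). The part that adds an edge sends $Y$ to the vector with entries
\[
\sum_{j\ne i}a_{ij}\big(r^2w_i^{-1}Y_i-r(w_iw_j)^{-1/2}Y_j\big).
\]
By (\ref{create}) and $r^2\delta_i\le w_i$, this vector has norm at most $C\sqrt m\|Y\|_2$. The part that deletes an edge is the adjoint operator. The remaining part multiplies $Y[S]$ by a sum of $|S|$ matrices of norm at most $2$. It preserves degrees and contributes at most $4m\|Z\|_2\|Y\|_2$.
\end{proof}

Let $\cP_k$ be the projection onto the sets with $\mathrm{cyc}(S)=k$, and define $\cP_{\ge k}$ and $\cP_{<k}$ in the same way. Define also
\[
\|Y\|_*^2=\sum_ig_i\big\{\delta_i\|Y_i\|_2^2+\Var(Y_i)\big\}.
\]
Then $\|Y\|_*\le\sqrt\gamma\,\|Y\|_2$, and setting some coefficients $Y[S]$ to zero does not increase $\|Y\|_*$. The next lemma shows that this small norm controls the creation of cycles.

\begin{lem}\label{Cycle}
Let $Y=\cP_kY$ have degree at most $m$. Then
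\[
\|\cP_{k+1}MY\|_2\le Cm^4\|Y\|_*,\qquad \|\cP_{k+2}MY\|_2\le Cm^5\sqrt\gamma\,\|Y\|_*,\qquad \cP_{\ge k+3}MY=0 .
\]
\end{lem}
\begin{proof}
Deleting an edge never raises $\mathrm{cyc}(S)$. Adding $ij$ raises it by at most one, and does so only if $i$ and $j$ are light nodes of $V(S)$. In that case $\Omega_{ij}\le m^6\delta_ig_i$, and for a given $i$ there are at most $5m$ choices of $j$. Apply Cauchy--Schwarz as in (\ref{create}), keeping only these terms. For every $Z=\cP_kZ$ of degree at most $2m$, we get
\begin{equation}\label{close}
\|\cP_{k+1}DZ\|_2^2+\|\cP_{k+1}AZ\|_2^2\le Cm^8\sum_S\sum_{i\in V(S)}\delta_ig_i|Z_i[S]|^2 .
\end{equation}
Put $U=W^{-1/2}Y$. By (\ref{close}) with $Z=U$, the terms $r^2D-rA$ of $H$ contribute at most $Cm^4\|Y\|_*$ to $\cP_{k+1}MY$. They contribute nothing to $\cP_{\ge k+2}MY$.

For the quadratic term, let $X=\cP_{k+1}DU$ and $\tilde X=\cP_k\,rDU$. Deterministic matrices commute with all the projections, so
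\[
\cP_{\ge k+1}\,rW^{-1/2}D\Gamma DU=\cP_{\ge k+1}\,rW^{-1/2}D\Gamma X+W^{-1/2}\cP_{k+1}D\Gamma\tilde X .
\]
Neither term on the right has a component beyond $\cP_{k+2}$.

The coefficient $X_i[S]$ vanishes unless $i\in V(S)$, since it arises from adding an edge at $i$. Hence (\ref{close}) gives
\[
\sum_S|X[S]|_S^2\le5m\gamma\|X\|_2^2\le Cm^9\gamma\|Y\|_*^2 .
\]
Pair $rW^{-1/2}D\Gamma X$ with an arbitrary function of degree at most $m+2$, and use (\ref{schur}) and Lemma \ref{Deg}(3). This shows that its squared norm is at most $Cm^9\gamma\|Y\|_*^2$.

For the second term, apply (\ref{close}) to $Z=\Gamma\tilde X$. Then use $\delta_ig_i\le\gamma$, $|V(S)|\le5m$, the second inequality in (\ref{schur}) and Lemma \ref{Deg}(3):
\[
\|\cP_{k+1}D\Gamma\tilde X\|_2^2\le Cm^9\gamma\sum_S\sum_i\frac{g_i|\tilde X_i[S]|^2}{\nu_i(S)}\le Cm^9\gamma\|Y\|_*^2 .
\]
Since $m\gamma\le1$, the lemma follows.
\end{proof}

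\section{Proofs of concentration and consistency}

\subsection{Proof of Lemma \ref{Positive}}
\begin{proof}
The matrix $W$ commutes with $\cG$. So it is enough to show, for $Y=\cG Y$, that
\[
\E[Y'HY]\ge-CN/m,\qquad\text{where } N=\sum_iw_i\|Y_i\|_2^2\ge\|Y\|_2^2 .
\]

\emph{Step 1: expansion.} The following quantities depend on a set $S$, which we suppress in the notation. Put $y_i=Y_i[S]$, $\beta_i=r\delta_iy_i$ and $\alpha_i=(\xi_iY_i)[S]$. For $e=\{i,j\}\notin S$, put
\begin{gather*}
x_{ij}=\sqrt{1-\Omega_e}\;Y_i[S\cup e],\qquad z_{ij}=\sqrt{\Omega_e}\,y_i+x_{ij},\\
q_e=r^2(z_{ij}^2+z_{ji}^2)-2rz_{ij}z_{ji}+2r\Omega_ey_iy_j .
\end{gather*}
All of these vanish for $|S|>m+1$, and $y$ and $x$ vanish for $|S|>m$. Each coefficient $Y_i[T]$ occurs in at most $m$ of the numbers $x_{ij}$, so
\begin{equation}\label{xsum}
\sum_S\sum_{i,j}x_{ij}^2\le m\|Y\|_2^2 .
\end{equation}

The function obtained from $Y_i$ by setting $A_e=1$ has coefficient $z_{ij}/\sqrt{\Omega_e}$ at each $S\not\ni e$. Therefore $\E[A_eY_i^2]=\sum_{S\not\ni e}z_{ij}^2$ and $\E[A_eY_iY_j]=\sum_{S\not\ni e}z_{ij}z_{ji}$. Next, $(DY)[S]=\sD y+\alpha$. For any vectors $y$ and $\alpha$, with $\beta=r\sD y$, we have
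\begin{equation}\label{Rid}
r(1-r^2)(\sD y+\alpha)'\Gamma(\sD y+\alpha)=ry'\Omega y+R(\beta,\alpha),
\end{equation}
where $R(\beta,\alpha)=-r\beta'\Gamma\beta+(1-r^2)(2\beta'\Gamma\alpha+r\alpha'\Gamma\alpha)$. The numbers $q_e$ contain all of $ry'\Omega y$ except
\[
r\sum_i\Omega_{ii}y_i^2+2r\sum_{ij\in S}\Omega_{ij}y_iy_j .
\]
Since $\Omega_{ij}\le\min(1,\gamma\delta_i)$, we have $|r|\Omega_{ij}\le|r|\sqrt{\gamma\delta_i}\le\sqrt\gamma\,w_i$. So the sum of this remainder over $S$ is at most $(m+1)\sqrt\gamma\,N$ in absolute value. Thus
\begin{equation}\label{expand}
\E[Y'HY]\ge(1-r^2)\|Y\|_2^2+\sum_S\Big\{\sum_{e\notin S}q_e+R(\beta,\alpha)\Big\}-CN/m .
\end{equation}

\emph{Step 2: edges disjoint from $V(S)$.} Let $y_i^\circ=y_i$ if $i\notin V(S)$, and $y_i^\circ=0$ otherwise. Let $x^\circ_{ij}=x_{ij}$ if $i\ne j$ and $i,j\notin V(S)$, and $x^\circ_{ij}=0$ otherwise. For all ordered pairs, including $i=j$, put
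\[
z^\circ_{ij}=\sqrt{\Omega_{ij}}\,y^\circ_i+x^\circ_{ij},\qquad \alpha^\circ_i=\sum_j\sqrt{\Omega_{ij}}\,x^\circ_{ij},\qquad \beta^\circ=r\sD y^\circ,\qquad h=\sD y^\circ+\alpha^\circ .
\]
The matrix $u_{ij}=\sqrt{\Omega_{ij}}\,h_i/\delta_i$ is the orthogonal projection of $z^\circ$ onto the matrices of the form $(\sqrt{\Omega_{ij}}\,c_i)$. Hence $\langle z^\circ,u\rangle_F=\|u\|_F^2$ and $\|z^\circ-u\|_F\le\|x^\circ\|_F$. Also $\langle u,u'\rangle_F=h'\Gamma h$. Let $v=z^\circ-u-ru'$, and note that $v-rv'=z^\circ-r(z^\circ)'-(1-r^2)u$. Expanding gives
\begin{equation}\label{square}
\begin{split}
0&\le\|v\|_F^2-r\langle v,v'\rangle_F\\
&=r^2\|z^\circ\|_F^2-r\langle z^\circ,(z^\circ)'\rangle_F+(1-r^2)\|z^\circ-u\|_F^2+r(1-r^2)h'\Gamma h .
\end{split}
\end{equation}
By (\ref{Rid}), the last term equals $r(y^\circ)'\Omega y^\circ+R(\beta^\circ,\alpha^\circ)$. Moreover,
\[
r^2\|z^\circ\|_F^2-r\langle z^\circ,(z^\circ)'\rangle_F+r(y^\circ)'\Omega y^\circ=\sum_{e\cap V(S)=\emptyset}q_e+r^2\sum_{i\notin V(S)}y_i^2\sum_{j\in V(S)\cup\{i\}}\Omega_{ij}.
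\]
The last term here sums over $S$ to at most $(2m+1)\gamma N$.

It remains to replace $(\beta^\circ,\alpha^\circ)$ by $(\beta,\alpha)$. As in Lemma \ref{Deg}, $\sum_S\sum_{i\notin V(S)}\sum_jx_{ij}^2\le\|Y\|_2^2$. The definitions then give
\[
\sum_S|\beta^\circ|_S^2\le N,\qquad\sum_S|\alpha^\circ|_S^2\le N,\qquad\sum_S|\beta-\beta^\circ|_S^2\le5m\gamma N .
\]
For $i\notin V(S)$, Lemma \ref{Deg}(1) gives $\alpha_i-\alpha_i^\circ=\sum_{j\in V(S)}\sqrt{\Omega_{ij}}\,x_{ij}-\Omega_{ii}y_i$. Its square is at most $(5m+1)\gamma\delta_i(\sum_jx_{ij}^2+y_i^2)$. For $i\in V(S)$ we have $\alpha_i^\circ=0$, and we use Lemma \ref{Deg}(2). Together these give $\sum_S|\alpha-\alpha^\circ|_S^2\le Cm^3\gamma N$. By (\ref{schur}) and $\gamma\le m^{-5}$,
\[
\sum_S|R(\beta,\alpha)-R(\beta^\circ,\alpha^\circ)|\le C\sqrt{m^3\gamma}\,N\le CN/m .
\]
We conclude that
\begin{equation}\label{isolated}
\sum_S\Big\{\sum_{e\cap V(S)=\emptyset}q_e+R(\beta,\alpha)\Big\}\ge-(1-r^2)\sum_S\|x^\circ\|_F^2-CN/m .
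\end{equation}

\emph{Step 3: edges that meet $V(S)$.} Let $e=\{i,j\}\notin S$. If $S\cup e$ is not admissible, then $x_{ij}=x_{ji}=0$ and $q_e\ge0$. In general,
\[
q_e=(x_{ij}-rz_{ji})^2+r^2z_{ij}^2-x_{ij}^2-2r\sqrt{\Omega_e}\,y_ix_{ji}.
\]
Put $\zeta_{ij}=2|r|\sqrt{\Omega_e}\,|y_i|(|x_{ij}|+|x_{ji}|)$. The last identity, and the definition of $q_e$, give respectively
\begin{align}
q_e&\ge-(1-r^2)x_{ij}^2-\zeta_{ij},\label{orient}\\
q_e&\ge-|r|(x_{ij}^2+x_{ji}^2)-\zeta_{ij}-\zeta_{ji}.\label{sym}
\end{align}
When we use (\ref{orient}), we say that $e$ is \emph{charged to} $i$. We shall use (\ref{orient}) only if $j\in V(S)$, and (\ref{sym}) only if $i,j\in V(S)$. The $\zeta$ terms are then harmless. Indeed, by Cauchy--Schwarz, $\Omega_{ij}\le\gamma\delta_i$ and (\ref{xsum}),
\[
\sum_S\sum_i\sum_{j\in V(S)}\zeta_{ij}\le4\sqrt{2m\gamma N}\,\sqrt m\,\|Y\|_2\le CN/m .
\]

\emph{Step 4: the charging rule.} Fix an admissible set $T$, and for each $e\in T$ consider the pair $(S,e)$ with $S=T\setminus e$. Call a node a leaf if it has degree one in $T$. An edge with two leaves is disjoint from $V(S)$, and (\ref{isolated}) has already charged it to both endpoints. Charge an edge with exactly one leaf to that leaf. Call the other edges inner. Both endpoints of an inner edge lie in $V(S)$.

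If $|r|\le m^{-2}$, use (\ref{sym}) for all inner edges. By (\ref{xsum}), the total cost apart from the $\zeta$ terms is at most $N/m$. Only leaves are charged, each of them once.

If $|r|>m^{-2}$, charge each inner edge that has a heavy endpoint to a heavy endpoint. The remaining inner edges form a graph with at most one cycle. Orient that cycle cyclically, and orient all other edges towards the cycle or towards a root of their tree. Charge each of these edges to its tail. Every light node is now charged at most once. A heavy node $i$ is charged at most $m$ times, and $m\le w_i/m$ because $w_i\ge r^2\delta_i\ge m^2$.

Each charge to $i$ costs at most $(1-r^2)Y_i[T]^2$. In both cases, therefore, the total over $T$ and $i$ is at most $(1-r^2)\|Y\|_2^2+N/m$. Inserting this in (\ref{expand}) completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{Leak}}
\begin{proof}
Put $\Psi(t)=e^{\iota tM}$. Then $\dot\Psi=\iota M\Psi$, and $\Psi(0)=I$ has degree zero. Every row of $\Psi(t)$ is a unit vector. On the event $d_i=0$, row $i$ equals the deterministic vector $e^{\iota t(1-r^2)/w_i}I(i,:)$. Hence $\Var(\Psi_i)\le4\PP(d_i>0)\le4\delta_i$, and Lemma \ref{Basic} gives
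\begin{equation}\label{star}
\|\Psi(t)\|_*^2\le5\sum_i\delta_ig_i\le5K .
\end{equation}
We shall also use the crude bound $\|M\|\le1+2n+n^3\le n^4$, which holds for every network because $\Gamma_{ij}\le1$.

\emph{Large sets.} Let $\Lambda$ multiply $Y[S]$ by $e^{\min(|S|,m)}$. The entries of $M$ have degree at most two. So $\Lambda M\Lambda^{-1}-M$ connects only degrees $k\ne k'$ with $|k-k'|\le2$ and $\min(k,k')<m$. Each such block is the corresponding block of $M$ times a number of modulus at most $e^2$. By Lemma \ref{Hop}, the operator $\Lambda M\Lambda^{-1}-M$ has norm at most $C\sqrt m$. Since multiplication by $M$ is self-adjoint,
\[
\Big|\frac{d}{dt}\|\Lambda\Psi\|_2^2\Big|\le C\sqrt m\,\|\Lambda\Psi\|_2^2 .
\]
Let $\Psi_{>m}$ be the part of $\Psi$ on sets with more than $m$ edges. For $|t|\le m^{1/3}$ and $C_0$ large, Gronwall's inequality gives
\begin{equation}\label{tail}
\|\Psi_{>m}(t)\|_2\le\sqrt n\,e^{-m+Cm^{5/6}}\le n^{-5}\le n^{-4}\gamma .
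\end{equation}

\emph{Cycles.} By self-adjointness again, for $k=1,2$,
\[
\frac{d}{dt}\|\cP_{\ge k}\Psi\|_2^2=2\,\mathrm{Re}\,\langle\cP_{\ge k}\Psi,\ \iota\,\cP_{\ge k}M\cP_{<k}\Psi\rangle .
\]
Since $\cP_{\ge k}\Psi(0)=0$, it follows that
\[
\|\cP_{\ge k}\Psi(t)\|_2\le|t|\sup_{|t'|\le|t|}\|\cP_{\ge k}M\cP_{<k}\Psi(t')\|_2 .
\]
By (\ref{tail}), the part $\Psi_{>m}$ contributes at most $\gamma$ to the supremum. We apply Lemma \ref{Cycle} to the rest. For $k=1$, (\ref{star}) gives
\[
\|\cP_{\ge1}\Psi(t)\|_2\le Cm^5\sqrt K,\qquad\text{and so}\qquad\|\cP_1\Psi(t)\|_*\le Cm^5\sqrt{K\gamma}.
\]
For $k=2$, the supremum is then at most that of
\[
Cm^5\sqrt\gamma\,\|\cP_0\Psi\|_*+Cm^4\|\cP_1\Psi\|_*+\gamma\le Cm^9\sqrt{K\gamma}.
\]
Thus $\|\cP_{\ge2}\Psi(t)\|_2\le Cm^{10}\sqrt{K\gamma}$. Together with (\ref{tail}), this proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{Bottom}}
\begin{proof}
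Put $\eta=m^{-1/4}$ and $t_0=m^{1/3}$. Let $\mathcal M=\cG M\cG$, a self-adjoint operator on the matrix valued functions. Apply Lemma \ref{Positive} to the real and imaginary parts of each column. This shows that the spectrum of $\mathcal M$ lies in $[-\eta,\infty)$.

Let $\Phi(t)$ be the result of applying $e^{\iota t\mathcal M}$ to the constant function $I$. Then $\|\Phi(t)\|_2=\sqrt n$ and
\[
\frac d{dt}(\cG\Psi-\Phi)=\iota\mathcal M(\cG\Psi-\Phi)+\iota\,\cG M(1-\cG)\Psi .
\]
By Lemma \ref{Hop}, the operator $M\cG$ and its adjoint $\cG M$ have norm at most $Cm$. Duhamel's formula and Lemma \ref{Leak} give
\begin{equation}\label{compare}
\|\Psi(t)-\Phi(t)\|_2\le Cm^{12}\sqrt{K\gamma},\qquad|t|\le t_0 .
\end{equation}

Let $k=\lceil3\log n\rceil$. Let $f$ be the indicator of $[-n^5,-2\eta]$, convolved $k$ times with the uniform density on $[-\eta/k,\eta/k]$. Then $f=1$ on $[-n^4,-3\eta]$ and $f=0$ on $[-\eta,\infty)$. We have $f(x)=(2\pi)^{-1}\int\hat f(t)e^{\iota tx}dt$, where
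\[
|\hat f(t)|\le\min\Big(n^5,\frac2{|t|}\Big)\min\Big(1,\frac k{\eta|t|}\Big)^k .
\]
By (A1), $\eta t_0=m^{1/12}\ge ek$. Hence
\[
\int_{|t|\le t_0}|\hat f|\le C\log(nm)\le Cm,\qquad\int_{|t|>t_0}|\hat f|\le Cn^{-3}.
\]
Since $f(\mathcal M)=0$, the random matrix $f(M)$ equals $(2\pi)^{-1}\int\hat f(t)\{\Psi(t)-\Phi(t)\}dt$. By (\ref{compare}) and $\gamma\ge1/n$,
\[
\|f(M)\|_2\le Cm^{13}\sqrt{K\gamma}+Cn^{-5/2}\le Cm^{13}\sqrt{K\gamma}.
\]
If $M$ has an eigenvalue at most $-3\eta$, then $\|f(M)\|_F\ge1$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}
\begin{proof}
We may assume that all entries of $\Omega$ are less than $1$. Otherwise, multiply $\Omega$ by a number that increases to $1$. The law of $A$, the matrix $\Gamma$ and the number $\gamma$ all converge, and a strict violation of the bound by a given graph persists near the limit.

Take $m=\lceil(C_0\varepsilon^{-1}\log n)^{12}\rceil$. If $\gamma>m^{-5}$, the claim is empty once $C$ is large enough. So assume (A1).

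Let $r_k=(1+\varepsilon/3)^{-k}$, for $k$ from $0$ up to the first index with $r_k\le n^{-4}$. There are at most $m$ such values. By Lemma \ref{Bottom}, outside an event of probability $Cm^{27}K\gamma$ we have $H\succeq-3m^{-1/4}W$ for all $r=\pm r_k$.

By Chernoff's bound, outside an event of probability $1/n\le\gamma$ we have $\delta_i\le C\max(d_i,1)\log n$ for all $i$. For a non-isolated node this gives $w_i\le C\{1+r^2(d_i-1)\}\log n$. We work outside both exceptional events.

Put $B(r)=A-(1-r^2)D\Gamma D$ and $J(r)=r^{-1}I+r(D-I)$, so that $H=r\{J(r)\mp B(r)\}$ at the parameters $\pm r$. Let $x$ be supported on the non-isolated nodes. For $C_0$ large we have $Cm^{-1/4}\log n\le\varepsilon/3$, and therefore
\[
|x'B(r_k)x|\le(1+\varepsilon/3)\,x'J(r_k)x\qquad\text{for all }k.
\]
Now let $r_{k+1}\le r\le r_k$. The matrix $B(r)$ is affine in $r^2$, so $|x'B(r)x|$ is at most the larger of its values at $r_k$ and $r_{k+1}$. At either of these points, the form of $J$ is at most $(1+\varepsilon/3)x'J(r)x$, because $d_i\ge1$ on the support of $x$. Hence
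\begin{equation}\label{final}
|x'B(r)x|\le(1+\varepsilon)\,x'J(r)x .
\end{equation}
For $0<r\le n^{-4}$, (\ref{final}) holds because $\|B(r)\|\le n^4\le r^{-1}$.

Finally, take $r=(1+\tau)^{-1/2}$. Then $J(r)=rD_\tau$ and $B(r)=D_\tau^{1/2}(L_\tau-L_\tau^*)D_\tau^{1/2}$. The rows of $B(r)$ at isolated nodes vanish, so (\ref{final}) holds for every $x$. This is the asserted bound.
\end{proof}

\subsection{Proof of Proposition \ref{Sharp}}
We begin with a standard fact.

\begin{lem}\label{Stars}
Suppose all entries of $\Omega$ are within constant factors of $d/n$, where $d$ is bounded away from zero and $d=o(\log n)$. For fixed $k$, $\tau>0$ and $\mu<(1+\tau)^{-1/2}$, we have $\PP(|\hat\lambda_k(\tau)|>\mu)\to1$.
\end{lem}
\begin{proof}
A component that is a star with $q$ leaves gives $L_\tau$ the eigenvalue $\sqrt{q/\{(q+\tau)(1+\tau)\}}$. Fix $q$ so that this exceeds $\mu$. The expected number of such components is $nd^qe^{-O(1+d)}=n^{1-o(1)}$. Two distinct components are disjoint. For two disjoint stars, the probability that both are components is $1+O(d/n)$ times the product of the two probabilities. By Chebyshev's inequality, the number of such components tends to infinity in probability.
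\end{proof}

\begin{proof}[Proof of Proposition \ref{Sharp}]
Part (1) follows from Lemma \ref{Stars}, since the distance from $L_\tau$ to the matrices of rank at most $k$ is $|\hat\lambda_{k+1}(\tau)|$.

For (2), let $X$ count the components of $G(N,1/N)$ that have four nodes and five edges. Then $\E X$ is of order $1/N$, and $\E[X(X-1)]=O(N^{-2})$. So $\PP(X\ge1)\ge c/N$. By independence, one of the $K$ copies has such a component with probability at least $c\min(1,K/N)$. Let $x$ be its indicator vector. At $\tau=1/2$ we have $x'Ax=10$, $x'D_\tau x=12$ and $x'D\Gamma Dx=100/N$. Therefore
\[
\|L_\tau-L^*_\tau\|\ge\frac{10-100/(3N)}{12}>\frac{1.01}{\sqrt{3/2}}\qquad\text{for }N\ge400.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{Cert}}
\begin{proof}
Part (1) holds because $L_\tau^*$ has rank at most $K$. Let $\hat E$ be the diagonal matrix of the leading $K$ eigenvalues of $L_\tau$. Then
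\[
\hat V_\tau=L^*_\tau\hat V_\tau\hat E^{-1}+(L_\tau-L^*_\tau)\hat V_\tau\hat E^{-1}.
\]
By Lemma \ref{Cone}, the first term has the form $D_\tau^{-1/2}D\tilde\Pi Q$. The second has norm at most $(1+\varepsilon)\err(\tau)<1$. Since $\hat V_\tau$ has orthonormal columns, the first term has rank $K$, and so $Q$ is nonsingular. This proves (2).

If $\hat v_i\ne0$, then node $i$ is not isolated, and row $i$ of the first term is a positive multiple of $\tilde\pi_iQ$. For nonzero vectors $u$ and $v$ we have $|u|\cdot\big|u/|u|-v/|v|\big|\le2|u-v|$. Square this and sum over the rows. Part (3) follows from (2), since $\|X\|_F^2\le K\|X\|^2$ for a matrix with $K$ columns.
\end{proof}

\subsection{Proof of Theorem \ref{Tune}}
\begin{proof}
Let $\tau\ge1$ attain the maximum in the definition of SNR, and put $\lambda=|\lambda_K(\sL_\tau)|$. Then $1/\tau\le2\lambda^2$. Write $\sL_\tau=VEV'$ for the compact eigendecomposition, and put $X=\sD_\tau^{-1/2}V$. Thus $X'\Omega X=E$ and $X'\sD_\tau X=I$. The numbers $h_i=|V(i,:)|^2$ sum to $K$, and
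\[
h_i\le\lambda^{-2}\sum_j\sL_\tau(i,j)^2\le\lambda^{-2}\sum_j\Gamma_{ij}\Omega_{ij}\le2\gamma\tau,\qquad\frac{\Omega_{ij}}{(\delta_i+\tau)(\delta_j+\tau)}\le\frac\gamma\tau\le2\gamma\lambda^2 .
\]
By independence of the edges,
\begin{align*}
\E\|X'(A-\E A)X\|_F^2&\le2\sum_{i,j}\frac{\Omega_{ij}h_ih_j}{(\delta_i+\tau)(\delta_j+\tau)}\le4K^2\gamma\lambda^2,\\
\E\|X'(D-\E D)X\|_F^2&\le2\sum_i\frac{\delta_ih_i^2}{(\delta_i+\tau)^2}\le K\gamma .
\end{align*}
Also $\|X'\diag(\Omega)X\|^2\le\max_i\Omega_{ii}/(\delta_i+\tau)^2\le2\gamma\lambda^2$, and $\E D\preceq\sD$. By Markov's inequality, with the stated probability,
\[
\|X'AX-E\|\le\varepsilon\lambda,\qquad X'D_\tau X\preceq(1+\varepsilon)I .
\]
Now $X'AX=Z'L_\tau Z$ with $Z=D_\tau^{1/2}X$. Comparing the $K$-th singular values gives
\[
(1-\varepsilon)\lambda\le\|Z\|^2|\hat\lambda_K(\tau)|\le(1+\varepsilon)|\hat\lambda_K(\tau)| .
\]
The first claim follows, since $\err(\hat\tau)\le\err(\tau)$.

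The same comparison of singular values gives $|\lambda_K(\sL_0)|\le(1+\tau/\delta_{\min})|\lambda_K(\sL_\tau)|$ for every $\tau$. If $\delta_{\min}\ge1$, some $\tau\in\mathcal T$ has $x=\tau/\delta_{\min}\in[2^{-1/2},2^{1/2}]$. On this interval $x/(1+x)^2\ge1/5$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{Threshold}}
\begin{proof}
All limits are in probability. Write $\sL_0=VEV'$, and put $X=\sD^{-1/2}V$ and $Z=D_\tau^{1/2}X$. The columns of $X$ span the column space of $\Gamma$, which is that of $\tilde\Pi$. As in the previous proof, $\E\|X'(D-\E D)X\|_F^2\le2K/\delta_{\min}$. Also $\|X'(\E D+\tau I)X-I\|\le(\tau+1)/\delta_{\min}$. Hence $Z'Z\to I$.

We next show that the columns of $Z$ are approximate eigenvectors of $L_\tau$. Let $x$ be a column of $X$, so that $\Omega x=\mu\sD x$ with $|\mu|\le1$, and $x'\sD x=1$. Put
\[
h_{ij}=x_j-\mu x_i,\qquad R_i=\sum_jA_{ij}h_{ij},\qquad v_i=\sum_j\Omega_{ij}h_{ij}^2 .
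\]
Then $\sum_iv_i\le4$. Since $\sum_j\Omega_{ij}h_{ij}=0$, we have $\E R_i^2\le v_i$. Entry $i$ of $(L_\tau-\mu I)D_\tau^{1/2}x$ is $(R_i-\mu\tau x_i)/\sqrt{d_i+\tau}$.

On the event $d_i<\delta_i/2$ we use $R_i^2/(d_i+\tau)\le\sum_jA_{ij}h_{ij}^2$. By Chebyshev's inequality, this event has probability at most $C/\delta_{\min}$, even conditionally on $A_{ij}=1$. On its complement, $R_i^2/(d_i+\tau)\le2R_i^2/\delta_i$. Hence $\E[R_i^2/(d_i+\tau)]\le Cv_i/\delta_{\min}$. Finally, $\sum_i\tau^2x_i^2/(d_i+\tau)\le\tau/\delta_{\min}$. It follows that
\begin{equation}\label{approx}
\|L_\tau Z-ZE\|\to0 .
\end{equation}

In case (1), we have $\lambda>(1+\tau)^{-1/2}$. Apply Corollary \ref{Cert}(1) with a small fixed $\varepsilon$. With probability tending to one, the eigenvalues of $L_\tau$ other than the leading $K$ stay a fixed distance from every diagonal entry of $E$. So (\ref{approx}) gives $\|(I-\hat V_\tau\hat V_\tau')Z\|\to0$. Both column spaces have dimension $K$, and therefore $\ell_\tau\to0$.

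In case (2), we have $\lambda<(1+\tau)^{-1/2}$. By Lemma \ref{Stars}, with probability tending to one, all of the leading $K$ eigenvalues of $L_\tau$ exceed $\lambda$ in magnitude by a fixed amount. Let $z$ be the column of $Z$ that belongs to $\lambda_K(\sL_0)$. Then $|z|\to1$, and (\ref{approx}) gives $\hat V_\tau'z\to0$. So the largest principal angle tends to $\pi/2$, and $\ell_\tau\to1$.
\end{proof}

\end{document}
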